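# SHARP BOUNDS FOR THE MEAN ERROR OF QUASIBARRIER METHODS UNDER A RANDOM LINEAR PERTURBATION

Claude

*Autonomous unpublished manuscript*

Hamala's quasibarrier methods converge superlinearly in the parameter $r$, and in favourable circumstances the kernel $-\xi^{1-1/h}$ reaches any prescribed order $h>1$. We determine how much of this order remains on average when a Gaussian linear term is added to the objective. Feasible sets are compact, objectives need only be lower semicontinuous, and minima are global. We show that no continuous transformation term has mean order above two, unless it takes the same value at almost all perturbed optimal solutions.

For bounded constraints that are differences of Lipschitz convex functions on the feasible set (e.g. concave or $C^2$ constraints), we find the worst mean error of every quasibarrier kernel within a factor of 48, in every dimension. For the kernels above it is of order $r^h$ if $h<2$, $r^2\ln(1/r)$ for the square root, and $r^2$ if $h>2$. With such constraints the square root method converges at least quadratically for almost every perturbation. With constraints of Hölder class $C^\beta$, $1\le\beta<2$, its order can drop to $4/(4-\beta)$.

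## 1 Introduction

Consider the *mathematical programming problem*

$$\operatorname{Min}\{f(x)\mid g_i(x)\ge0\quad(i=1,\dots,m)\},\qquad x\in R^n. \tag{1}$$

Let $K$ be its feasible set and $K^0$ the set where all $g_i$ are positive. A parametric interior point method [2] minimizes

$$T(x,r)=f(x)+r\sum_{i=1}^m\Gamma[g_i(x)] \tag{2}$$

and lets $r\downarrow0$. Hamala [1] showed that $\Gamma$ may stay finite at zero. Following him, we call $\Gamma:[0,\infty)\to R$ a *quasibarrier kernel* if

(CX) $\Gamma$ is convex and continuous;

(A) $\Gamma(\xi)/\xi\to0$ as $\xi\to\infty$;

(Q) $\Gamma'(\xi)\to-\infty$ as $\xi\downarrow0$.

Here $\Gamma'$ is the right derivative. It is nonpositive by (CX) and (A). The main examples are

$$\Gamma_h(\xi)=-\xi^p,\qquad p=1-\frac1h,\quad h>1.$$

For a convex problem with $K^0\ne\emptyset$ and a nonempty bounded optimal set, (2) has a minimum point in $K^0$, and the error in the objective is $o(r)$ ([1], Theorems 11 and 6). For $\Gamma_h$ Hamala obtains the error $O(r^h)$ under two provisos: the binding constraints have positive multipliers, and the nonbinding ones have been removed.

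No order above one holds for all convex problems. Indeed, Hamala's example with the objective $(x_1-1)^s+2x_2$, $s$ even, has an error of order $r^{s/(s-1)}$. This degeneracy disappears, however, under a small linear perturbation of the objective. We therefore add a random linear term, as in smoothed analysis [3]. The constraints are never perturbed.

A simple example suggests what to expect. Minimizing $\lambda x+r\Gamma_h(x)$ on $[0,1]$ gives the error $\lambda\min\{1,(pr/\lambda)^h\}$. For fixed $\lambda>0$ its order is $h$. Its mean over $0<\lambda<1$ is of order

$$r^h\quad(h<2),\qquad r^2\ln(1/r)\quad(h=2),\qquad r^2\quad(h>2). \tag{3}$$

This leads to three questions.

*Question 1.* Can a better transformation function have mean order above two?

*Question 2.* For a given kernel, how large can the mean error be?

*Question 3.* What order holds for almost every perturbation without the two provisos, and how does it depend on the smoothness of the constraints?

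The closest earlier results are of two kinds. Spingarn and Rockafellar [4] proved that strict complementarity is generic for smooth problems when the right-hand sides are perturbed as well. Drusvyatskiy and Lewis [5] proved generic nondegeneracy for convex and lower-$C^2$ functions under linear perturbations alone. For convex problems their theorem could replace Corollary 5 in our answer to Question 3. These results are qualitative and do not bound a mean.

On the quantitative side, Suggala and Netrapalli [6] bounded the mean displacement of a randomly perturbed minimum point when a Lipschitz function is added to a nonconvex objective. For their exponential noise this gives mean order two for a *Lipschitz* transformation term, but (Q) excludes Lipschitz kernels. Approximating $\Gamma_h$ by Lipschitz functions gives only the order $2h/(h+1)$, which is $4/3$ for the square root. Related estimates are known for binary problems [7], and a quadratic rate occurs in semi-discrete entropic transport [8].

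In the *first phase* we prove a lower bound in a general model, without using the form of (2). In the *second phase* we show that the distribution of the minimum point is stable, and deduce upper bounds for (2). Explicit examples show that these bounds are sharp.

## 2 A General Model with a Random Linear Term

Let $M\subset R^n$ be nonempty and compact, let $F:M\to R$ be lower semicontinuous, and let $G:M\to R$ be continuous. For $c\in R^n$ put

$$F_c(x)=F(x)-c^Tx,\qquad \delta_c(x)=F_c(x)-\min_MF_c .$$

Let $\hat x=\hat x(c)$ be a minimum point of $F_c$ on $M$, and let $x(r,c)$ be a minimum point of $F_c+rG$ on $M$. The *error* $\varepsilon(r,c)=\delta_c[x(r,c)]$ satisfies

$$0\le\varepsilon(r,c)\le r\{G(\hat x)-G[x(r,c)]\}. \tag{4}$$

Throughout, $c$ is normal with mean $0$ and covariance $\sigma^2I$, where $\sigma>0$ is arbitrary. The *mean error* is

$$\bar\varepsilon(r)=\mathbf E\,\varepsilon(r,c).$$

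Problem (1) corresponds to $M=K$, $F=f$, $G=\sum\Gamma[g_i]$. We write $|x|$ for the Euclidean norm and $a_+=\max\{a,0\}$.

**Remark.** In [1] the minimum is taken over a set $M^0$ with closure $M$. If $F$ is continuous, a minimum point on $M^0$ is also one on $M$, so our results apply to it.

**Lemma 1.** There is a Borel set $\Omega_F\subset R^n$ of full measure such that for each $c\in\Omega_F$:

a) $F_c$ has a unique minimum point $x_F(c)$.

b) The map $x_F$ is differentiable at $c$ relative to $\Omega_F$, with a symmetric positive semidefinite derivative.

c) For some $a=a(c)>0$ we have $\delta_c(x)\ge a|x-x_F(c)|^2$ on $M$.

d) If $F^k\to F$ uniformly on $M$, then any minimum points of $F^k_c$ converge to $x_F(c)$.

**Proof.** The function $\Phi(c)=\max_M[c^Tx-F(x)]$ is convex and Lipschitz, and every minimum point of $F_c$ is a subgradient of $\Phi$ at $c$. By Alexandrov's theorem ([9], Theorem 14.25), at almost every point a convex function has a second order Taylor expansion, and its gradient has the corresponding first order expansion. This gives a) and b), with $x_F=\nabla\Phi$.

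At such a point, for some $N>0$,

$$\Phi(c)-\delta_c(x)+y^Tx\le\Phi(c+y)\le\Phi(c)+y^Tx_F(c)+N|y|^2 .$$

The right inequality holds for small $y$ by the expansion. It holds for all $y$ after increasing $N$, because $\Phi$ is Lipschitz. The choice $y=[x-x_F(c)]/(2N)$ gives c).

Finally, $\delta_c\le2\sup|F^k-F|$ at the minimum points of $F_c^k$, so c) implies d). Q.E.D.

Applied to $F+rG$, the lemma shows that $\bar\varepsilon(r)$ does not depend on the choice of minimum points. Our answers to the three questions are as follows.

Q1. The mean order is at most two unless $G[\hat x(c)]$ is almost surely constant (Theorem 2).

Q2. For bounded constraints that are differences of convex functions, the worst mean error is given by an explicit integral of $\Gamma'$, up to absolute constants (Theorem 7). For $\Gamma_h$ its order is (3) (Corollary 8).

Q3. For the same constraints, $\Gamma_h$ has order at least $\min\{h,2\}$ for almost every $c$, and this is sharp (Theorem 9). For less smooth constraints the order can be lower (Theorem 10).

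## 3 A Lower Bound in the General Model

**Theorem 2** (Order two limit). Let $c'$ be an independent copy of $c$, and put

$$V=\mathbf E\{G[\hat x(c)]-G[\hat x(c')]\}_+,\qquad W=\mathbf E\max_{x\in M}c^Tx .$$

Suppose that $V>0$, i.e. that $G[\hat x(c)]$ is not almost surely constant. Then

$$\liminf_{r\downarrow0}\frac{\bar\varepsilon(r)}{r^2}\ge\frac{V^2}{2\pi^2W}>0 .$$

**Proof.** The set $M$ has at least two points, so $W>0$. Put $\tau=r/2$ and

$$S_c=F_c+\tau G,\quad y(c)=x(\tau,c),\quad\gamma(c)=G[y(c)],\quad\Delta(c)=\gamma(c)-G[x(r,c)].$$

**I.** From $S_c[y(c)]\le S_c[x(r,c)]$ we get

$$\tau\Delta(c)\le F_c[x(r,c)]-F_c[y(c)]\le\varepsilon(r,c).$$

For every $x\in M$,

$$S_c(x)+\tau G(x)\ge S_c[x(r,c)]+\tau G[x(r,c)]\ge S_c[y(c)]+\tau\gamma(c)-\tau\Delta(c).$$

Hence

$$\tau[\gamma(c)-G(x)]_+\le S_c(x)-S_c[y(c)]+\varepsilon(r,c). \tag{5}$$

The positive part is allowed because the right side is nonnegative.

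**II.** Let $c_\theta=c\cos\theta+c'\sin\theta$. This vector has the same law as $c$, and $\mathbf E(c\mid c_\theta)=c_\theta\cos\theta$. Also $F[y(c)]$ is integrable, since it is bounded below and is $O(1+|c|)$. Therefore

$$\mathbf E\{S_c[y(c_\theta)]-S_c[y(c)]\}=(1-\cos\theta)\,\mathbf E\,c^Ty(c)\le\tfrac12\theta^2W .$$

Substituting $x=y(c_\theta)$ in (5), we obtain

$$\tau\,\mathbf E[\gamma(c)-\gamma(c_\theta)]_+\le\tfrac12\theta^2W+\bar\varepsilon(r). \tag{6}$$

**III.** We pass from $c$ to $c'$ by $k$ equal rotations, a device used by Kindler and O'Donnell [10]. Let $\theta=\pi/(2k)$. All pairs $(c_{j\theta},c_{(j+1)\theta})$ have the same law, so

$$V_\tau:=\mathbf E[\gamma(c)-\gamma(c')]_+\le k\,\mathbf E[\gamma(c)-\gamma(c_\theta)]_+ .$$

By (6),

$$\bar\varepsilon(r)\ge\frac{\tau V_\tau}{k}-\frac{\pi^2W}{8k^2}.$$

Lemma 1d and dominated convergence give $V_\tau\to V$ as $\tau\downarrow0$. For $k=\lceil\pi^2W/(4\tau V)\rceil$ the right side equals $[2+o(1)]\tau^2V^2/(\pi^2W)$. Q.E.D.

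**Corollary 3.** We have $\liminf\bar\varepsilon(r)/r^2>0$ in each of the following cases:

a) $M$ is convex, $F$ is continuous and strictly convex, and $G$ is not constant;

b) $M$ is a polytope, $F$ is linear, and $G$ takes different values at two vertices.

**Proof.** In case a), $\hat x(c)$ is continuous and takes every value in the relative interior of $M$. In case b), each vertex is optimal with positive probability. In both cases $V>0$. Q.E.D.

**Remark.** The condition $V>0$ cannot be omitted. Let $M$ be the unit ball, $F=0$ and $G=\Gamma_h(1-|x|)$. Then $\varepsilon(r,c)\le(pr)^h|c|^{1-h}$, so $\bar\varepsilon(r)=O(r^h)$ whenever $h<n+1$.

## 4 Stability of the Minimum Point

**Definition.** A function $H:M\to R$ is *d.c.* if $H=\ell_1-\ell_2$ on $M$, where $\ell_1,\ell_2$ are convex on $R^n$ with Lipschitz constants $L_1,L_2$. The infimum of $L_1+L_2$ is denoted by $\|H\|$.

On a ball containing $M$, a convex function agrees with the supremum of its supporting affine functions at the points of that ball. This supremum is convex and Lipschitz on $R^n$. Consequently concave functions on $R^n$ are d.c. on $M$. So are $C^2$ functions, as one sees by adding a multiple of $|x|^2$.

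The next proof uses a change of variables in the perturbation. This idea comes from the analysis of objective perturbation for smooth strongly convex problems [11]. The determinant inequality is the one behind the superadditivity of the Monge–Ampère measure [12]. Since only a lower bound on the Jacobian is needed, no further assumption on $F$ enters.

**Lemma 4.** For every d.c. function $H$ and every Borel set $A$,

$$|\mathbf P(x_{F+H}\in A)-\mathbf P(x_F\in A)|\le\|H\|\frac{\sqrt n}{\sigma}.$$

**Proof. I.** Let $\ell\in C^2(R^n)$ be convex with Lipschitz constant $L$. For $c\in\Omega_F$ put

$$\Psi(c)=c+\nabla\ell[x_F(c)].$$

The point $x_F(c)$ is the unique minimum point of $F_c$, and it also minimizes $\ell(x)-\nabla\ell[x_F(c)]^Tx$. Hence it is the unique minimum point of $F(x)+\ell(x)-\Psi(c)^Tx$ on $M$. Thus $\Psi(c)$ determines $x_F(c)$, and therefore $c$. So $\Psi$ is injective.

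By Lemma 1b, $\Psi$ has the derivative $I+\nabla^2\ell\cdot\nabla x_F$ relative to $\Omega_F$. A product of two symmetric positive semidefinite matrices has nonnegative eigenvalues, so $\det\nabla\Psi\ge1$.

Let $\rho$ be the density of $c$. If a map is injective and approximately differentiable on a measurable set $B$, the area formula ([13], 3.1.8 and 3.2.5) gives $\int_{\Psi(B)}\rho=\int_B\rho(\Psi)|\det\nabla\Psi|$. Take $B=\{c\in\Omega_F\mid x_F(c)\in A\}$. Since $|\Psi(c)-c|\le L$,

$$\mathbf P(x_{F+\ell}\in A)\ge\int_B\rho[\Psi(c)]\,dc\ge\int_B\rho(c)\Big(1-\frac{L|c|}{\sigma^2}-\frac{L^2}{2\sigma^2}\Big)dc .$$

As $\mathbf E|c|\le\sigma\sqrt n$, this is at least $\mathbf P(x_F\in A)-L\sqrt n/\sigma-L^2/(2\sigma^2)$. Now add $\ell$ in $N$ equal portions, apply this estimate to each portion, and let $N\to\infty$. We get

$$\mathbf P(x_{F+\ell}\in A)\ge\mathbf P(x_F\in A)-L\sqrt n/\sigma . \tag{7}$$

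**II.** Any convex $\ell$ with Lipschitz constant $L$ is the uniform limit of its mollifications, to which (7) applies. By Lemma 1d and Fatou's lemma, (7) holds for $\ell$ and closed $A$. By inner regularity it holds for Borel $A$. Applying it to the complement of $A$ gives the opposite estimate.

**III.** If $H=\ell_1-\ell_2$, compare both $F$ and $F+H$ with $F+\ell_1=(F+H)+\ell_2$. Q.E.D.

**Corollary 5** (Strict complementarity). Let $g\ge0$ be d.c. on $M$, and let $t>0$. Then

$$\mathbf P\{g(\hat x)=0\ \text{ and }\ \delta_c(x)<t\,g(x)\text{ for some }x\in M\}\le t\|g\|\sqrt n/\sigma .$$

**Proof.** Let $y=x_{F-tg}(c)$. Always $g(y)\ge g(\hat x)$, and on the event in question $g(y)>0=g(\hat x)$. So its probability is at most $\mathbf P[g(y)>0]-\mathbf P[g(\hat x)>0]$, and Lemma 4 applies. Q.E.D.

For a continuous function $H$ on $M$ denote

$$D_c(H)=\max_{x\in M}\{H(\hat x)-H(x)-\delta_c(x)\}.$$

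Clearly $0\le D_c(H)\le\operatorname{osc}H$, where $\operatorname{osc}H=\max H-\min H$.

**Lemma 6.**

a) Let $G=\sum_kG_k$ be a finite sum of continuous functions, and let $a_k>0$, $\sum a_k=1$. Then

$$\varepsilon(r,c)\le\sum_ka_kD_c(2rG_k/a_k).$$

b) Let $g:M\to[0,b]$ be d.c. and $\kappa\ge\|g\|\sqrt n/\sigma$. Let $\varphi\ge0$ be integrable on $(0,b)$, and put $H(x)=-\int_0^{g(x)}\varphi$. Then

$$\mathbf E\,D_c(H)\le\int_0^b\min\{\varphi(\xi),\tfrac12\kappa\varphi(\xi)^2\}\,d\xi .$$

**Proof.** a) Write $x=x(r,c)$ and $\varepsilon=\delta_c(x)$. By (4),

$$2\varepsilon\le\sum_k2r[G_k(\hat x)-G_k(x)]\le\sum_ka_k[D_c(2rG_k/a_k)+\varepsilon].$$

b) For $c\in\Omega_F$, the function $U(t)=\max_M[tg-\delta_c]$ is convex and $U(0)=0$. Its right derivative $u(t)$ is nondecreasing in $t$ and measurable in $(t,c)$. The value of $g$ at any maximum point is a subgradient of $U$. By Lemma 1d it follows that $u(0)=g(\hat x)$, and that for each fixed $t$ almost surely $u(t)=g[x_{F-tg}(c)]$.

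For $x\in M$ and $t\ge0$,

$$\delta_c(x)\ge tg(x)-U(t)=\int_0^t[g(x)-u(s)]\,ds .$$

Taking the supremum over $t$ and using the monotonicity of $u$, we get

$$\delta_c(x)\ge\operatorname{area}\{(\xi,t)\mid t>0,\ u(t)\le\xi<g(x)\}.$$

On the other hand,

$$H(\hat x)-H(x)\le\operatorname{area}\{(\xi,t)\mid 0<t<\varphi(\xi),\ u(0)\le\xi<g(x)\}.$$

A point of the second set that is not in the first has $\xi<u(t)$. Therefore

$$D_c(H)\le\operatorname{area}\{(\xi,t)\mid 0<t<\varphi(\xi),\ u(0)\le\xi<u(t)\}.$$

By Lemma 4,

$$\mathbf P[u(0)\le\xi<u(t)]=\mathbf P[u(t)>\xi]-\mathbf P[u(0)>\xi]\le\min\{1,\kappa t\}.$$

Integration over $0<t<\varphi(\xi)$ and $0<\xi<b$ completes the proof. Q.E.D.

## 5 The Mean Error of Quasibarrier Methods

Fix $n,m\ge1$ and $L>0$. Let $\mathcal P$ be the class of problems (1) in which $K$ is nonempty and compact, $f$ is lower semicontinuous on $K$, and

$$g_i\le1\ \text{ on }K,\qquad\|g_i\|\le L\qquad(i=1,\dots,m).$$

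The bound 1 is only a normalization. If $g_i\le b$, replace $g_i$ by $g_i/b$ and $\Gamma(\xi)$ by $\Gamma(b\xi)$. Denote

$$\kappa=\frac{L\sqrt n}{\sigma},\qquad\varphi(\xi)=mr|\Gamma'(\xi)|,$$

$$\Lambda(r)=\int_0^1\min\{\varphi,\ \kappa\varphi^2\}\,d\xi,\qquad\Lambda_0(r)=\int_0^1\min\{1/\kappa,\ \kappa\varphi^2\}\,d\xi .$$

**Theorem 7** (Worst mean error).

a) For every quasibarrier kernel and every $r>0$,

$$\frac1{24}\Lambda(r)\le\sup_{\mathcal P}\bar\varepsilon(r)\le2\Lambda(r).$$

b) The class $\mathcal P$ contains a convex problem, depending only on $n,m,L,\sigma$, for which $\bar\varepsilon(r)\ge\Lambda_0(r)/24$ for all quasibarrier kernels and all $r>0$.

**Proof. I.** Apply Lemma 6a with $G_i=\Gamma[g_i]$ and $a_i=1/m$. Then apply Lemma 6b to each term, with $2\varphi$ in place of $\varphi$. This gives the upper bound.

**II.** We construct the examples for both lower bounds together. Rescaling $x$ multiplies $L$ and $\sigma$ by the same factor. So we may assume $L=\sqrt n$ and $\kappa=n/\sigma$.

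Let $O$ be the set of vectors $v\in\{-1,1\}^n$ with an odd number of negative entries. Using the linear forms of the parity polytope [14], define

$$g(x)=\min\Big\{1,\ \ 2-\max_j|x_j|,\ \ \min_{v\in O}(n-v^Tx)\Big\},$$

and take $g_1=\dots=g_m=g$. The function $g$ is concave with Lipschitz constant at most $\sqrt n$, and $g(0)=1$. The set $K$ is compact and contains $[-1,1]^n$.

For $\mu\in\{0,\frac12\}$ put

$$f^0(x)=8n\sigma\sum_j(|x_j|-1)_+,\qquad\psi(\xi)=\mu\int_0^\xi(\varphi-1/\kappa)_+,\qquad f=f^0+\psi(g_+).$$

Both problems belong to $\mathcal P$. The one with $\mu=0$ is convex and does not depend on $\Gamma$ or $r$.

**III.** Let $B$ be the event that $0<|c_j|\le4n\sigma$ for all $j$ and that $v=\operatorname{sign}c$ belongs to $O$. Put $\lambda=\min_j|c_j|$. On $B$, for every $x\in R^n$,

$$f^0_c(x)-f^0_c(v)\ge\sum_j|c_j||x_j-v_j|\ge\lambda(n-v^Tx)\ge\lambda g(x). \tag{8}$$

Starting from $v$, move a coordinate with $|c_j|=\lambda$ towards zero by the amount $\xi\in[0,1]$. At the resulting point $g=\xi$, because every other vector of $O$ differs from $v$ in a coordinate that has not moved. At this point (8) holds with equality throughout.

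It follows that $v$ is optimal, and that $\delta_c\ge\lambda g+\psi(g)$ on $K$, with equality on the segment just described. Hence $\xi^*=g[x(r,c)]$ minimizes

$$\lambda\xi+\psi(\xi)+mr\Gamma(\xi)\quad\text{on }[0,1], \tag{9}$$

and $\varepsilon(r,c)\ge\lambda\xi^*+\psi(\xi^*)$.

Let $\tilde\varphi=\min\{\varphi,1/\kappa\}$, which is nonincreasing. The derivative of (9) is at most $\lambda-\tilde\varphi$ almost everywhere. So $\lambda<\tilde\varphi(\xi)$ implies $\xi^*\ge\xi$. Thus on $B$,

$$\varepsilon(r,c)\ge\int_0^1[\lambda+\psi'(\xi)]\,\mathbf 1\{\lambda<\tilde\varphi(\xi)\}\,d\xi . \tag{10}$$

**IV.** The signs of the $c_j$ are independent of their absolute values. So the measure $\mathbf P(B,\ \lambda\in dt)$ has, for $0<t<\sigma/n=1/\kappa$, the density

$$\frac n2\cdot\frac{2\exp(-t^2/2\sigma^2)}{\sigma\sqrt{2\pi}}\cdot\mathbf P(t<|c_1|\le4n\sigma)^{n-1}.$$

Here $\mathbf P(|c_1|\le t)\le0.8/n$, and $\mathbf P(|c_1|>4n\sigma)\le0.2/n$ by Markov's inequality. The last factor is therefore at least $\exp(-1)$. The density is at least $\kappa\exp(-3/2)/\sqrt{2\pi}>\kappa/12$.

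Taking the expectation in (10), we get

$$\bar\varepsilon(r)\ge\frac\kappa{12}\int_0^1\Big(\frac{\tilde\varphi^2}2+\psi'\tilde\varphi\Big)d\xi=\frac1{24}\int_0^1\big[\kappa\tilde\varphi^2+2\mu(\varphi-1/\kappa)_+\big]d\xi .$$

The last integral equals $\Lambda_0(r)$ for $\mu=0$ and $\Lambda(r)$ for $\mu=\frac12$. Q.E.D.

**Remark.** In both examples the minimum at the given $r$ is attained in $K^0$, as an interior point method requires. Indeed, $\psi+mr\Gamma$ is again a quasibarrier kernel, so Theorem 11 of [1] applies with the objective $f_c^0$.

**Remark.** Hamala's two provisos do not remove the lower bound b). Its proof uses only the event $B$. On this event every constraint is binding, and by (8) the positive numbers $\lambda/m$ are Lagrange multipliers.

**Corollary 8.**

a) For every quasibarrier kernel, the convex problem of Theorem 7b satisfies

$$\liminf_{r\downarrow0}\frac{\bar\varepsilon(r)}{r^2}\ge\frac{\kappa m^2}{24}\int_0^1\Gamma'(\xi)^2d\xi>0 .$$

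The estimate $\bar\varepsilon(r)=O(r^2)$ holds for all problems of $\mathcal P$ if and only if this integral is finite.

b) Let $\Gamma=\Gamma_h$ and $z=p\kappa mr\le1$. Then $\Lambda_0\ge p\Lambda$ and

$$\kappa\Lambda(r)=\frac{z^h}p+\begin{cases}\dfrac h{h-2}(z^2-z^h)&\text{if }h\ne2,\\[2mm] 2z^2\ln(1/z)&\text{if }h=2.\end{cases}$$

Thus the worst mean error has the order (3), and a single convex problem attains this order for all $h$.

**Proof.** a) By monotone convergence, $\Lambda_0(r)/r^2\to\kappa m^2\int_0^1(\Gamma')^2$. The same quantity is an upper bound for $\Lambda(r)/r^2$.

b) Here $\kappa\varphi=z\xi^{-1/h}$. The interval $(0,z^h)$ contributes $z^h/p$ to $\kappa\Lambda$ and $z^h$ to $\kappa\Lambda_0$. The remaining interval contributes $z^2\int_{z^h}^1\xi^{-2/h}d\xi$ to both. Q.E.D.

The logarithm in the mean error of the square root method comes from rare perturbations. For almost every fixed $c$ it is absent.

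**Theorem 9** (Order for almost every perturbation). Let $\Gamma=\Gamma_h$, and let the problem belong to $\mathcal P$. Then for almost every $c$, and for any choice of the minimum points,

$$\varepsilon(r,c)=O\big(r^{\min\{h,2\}}\big)\qquad(r\downarrow0).$$

**Proof.** Below, $C$ denotes constants that may depend on $c$. Letting $t\downarrow0$ in Corollary 5, we see that almost surely every binding constraint satisfies $g_i\le C\delta_c$ on $K$. For a nonbinding constraint, the concavity of $\xi^p$ and Lemma 1c give

$$g_i(x)^p-g_i(\hat x)^p\le p\,g_i(\hat x)^{p-1}L|x-\hat x|\le C\delta_c(x)^{1/2}.$$

By (4), $\varepsilon\le Cr(\varepsilon^p+\varepsilon^{1/2})$. Hence $\varepsilon\le C\max\{r^h,r^2\}$. Q.E.D.

**Example.** Let $n=1$, $f=x^2/2$, $g_1=x$, $g_2=1-x$. The trajectory satisfies $x-c=-rG'(x)$. Therefore

$$\varepsilon(r,c)\sim|c|^{1-h}(pr)^h\quad(c<0),\qquad\varepsilon(r,c)\sim\tfrac12G'(c)^2r^2\quad(0<c<1,\ c\ne\tfrac12).$$

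So the exponent in Theorem 9 cannot be increased.

## 6 The Relation between the Order and the Smoothness of the Constraints

No smoothness of the objective has been used. We now show that the smoothness of the constraints does matter. For $1\le\beta<2$, say that $g$ is of *class $C^\beta$* if it is Lipschitz on $R^n$ and, when $\beta>1$, has a gradient that is Hölder continuous with exponent $\beta-1$.

**Theorem 10.** Let $\Gamma=\Gamma_h$ and $1\le\beta<2$. Put $\alpha=\beta p$ and $q=\min\{2,\ 2/(2-\alpha)\}$.

a) Let $K$ be nonempty and compact, $f$ lower semicontinuous on $K$, and all $g_i$ of class $C^\beta$. Then $\bar\varepsilon(r)=O(r^q)$ if $\alpha\ne1$, and $\bar\varepsilon(r)=O(r^2\ln^2r)$ if $\alpha=1$.

b) If $\alpha<1$, there are such a problem with $n=m=1$ and a set $Z$ of positive measure with the following property. For no $q'>q$ is $\bar\varepsilon(r)=O(r^{q'})$, and for no $q'>q$ and $c\in Z$ is $\varepsilon(r,c)=O(r^{q'})$.

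**Proof.** a) The constants $C$ below do not depend on $k$, $J$ or $r$. Mollify $g_i$ at the scale $2^{-k}$ with an even mollifier and add a suitable constant. This gives smooth functions $g_{ik}$ with bounded gradients and

$$g_i+2^{-k\beta}\le g_{ik}\le g_i+C2^{-k\beta},\qquad|\nabla^2g_{ik}|\le C2^{k(2-\beta)}.$$

Hence $\|g_{ik}\|\le C2^{k(2-\beta)}$.

Suppose that $\chi:R\to R$ is convex with Lipschitz constant $N$. For convex $\ell_1,\ell_2$, the function $\chi(\ell_1-\ell_2)+N(\ell_1+\ell_2)$ is a supremum of functions $(N+s)\ell_1+(N-s)\ell_2+\text{const}$ with $|s|\le N$, so it is convex. Thus $\|\chi(H)\|\le3N\|H\|$ for every d.c. function $H$.

Take $\chi=\Gamma_h$ on $[2^{-k\beta},\infty)$, continued to the left by its tangent. Then $H_k=\sum_i\Gamma_h[g_{ik}]$ satisfies on $K$

$$\|H_k\|\le C2^{k(2-\alpha)},\qquad|G-H_k|\le C2^{-k\alpha}.$$

Put $G_0=H_0$ and $G_k=H_k-H_{k-1}$ for $k\ge1$. Lemma 6b, with $g=\max G_k-G_k$ and $\varphi\equiv t$, gives

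$$\mathbf E\,D_c(tG_k)\le Ct^2\|G_k\|\operatorname{osc}G_k\le Ct^2\,4^{k(1-\alpha)}.$$

Let $S=\sum_{k=0}^J2^{k(1-\alpha)}$. Apply Lemma 6a to $G=G_0+\dots+G_J+(G-H_J)$, with the weight $2^{k(1-\alpha)}/(2S)$ for $G_k$ and the weight $\frac12$ for the last term. Bounding $D_c$ of that term by its oscillation, we get

$$\bar\varepsilon(r)\le C\big(r^2S^2+r2^{-J\alpha}\big).$$

Choose $J$ so that $2^{-J}$ is within a factor 2 of $r^{1/(2-\alpha)}$. The sum $S$ is $O(2^{J(1-\alpha)})$, $J+1$ or $O(1)$ for $\alpha<1$, $\alpha=1$ or $\alpha>1$ respectively. This proves a).

b) Start with $[0,1]$. At step $k=1,2,\dots$ remove from each of the $2^{k-1}$ remaining intervals a concentric open interval of length $w_k=2^{-k}k^{-2}$. The total removed length is $\pi^2/12<1$. So the construction is possible, and it leaves a nowhere dense set $Z$ of positive measure.

Put $g=0$ on $Z$, and on each removed interval $(a,a+w)$ put

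$$g(x)=w^\beta\sin^2[\pi(x-a)/w].$$

Outside $[0,1]$ put $g=-s^2/(1+s^2)$, where $s$ is the distance to $[0,1]$. On a removed interval $|g''|\le2\pi^2w^{\beta-2}$, and $g$, $g'$ vanish at its ends. Hence $g$ is of class $C^\beta$, and $K=[0,1]$ is the closure of $K^0$.

Take $f=x^2/2$ and $c\in Z$. Then $\hat x=c$, $g(\hat x)=0$ and $\delta_c(x)=(x-c)^2/2$. Denote

$$d(r)=\max_K[rg^p-\delta_c]=r\,g[x(r,c)]^p-\varepsilon(r,c).$$

For each $k$, the midpoint of some interval removed at step $k$ lies within $2^{-k}$ of $c$. So

$$d(r)\ge rw_k^\alpha-\tfrac12\,4^{-k}.$$

In particular $d(r)>0$, which shows that $x(r,c)\in K^0$. For $r_k=4^{-k}w_k^{-\alpha}=2^{-k(2-\alpha)}k^{2\alpha}$ we obtain, uniformly in $c\in Z$,

$$d(r_k)\ge\tfrac12\,4^{-k}=r_k^{\,q+o(1)}. \tag{11}$$

Using $x(r,c)$ as a trial point for $d(r/2)$ gives $d(r)\le2d(r/2)+\varepsilon(r,c)$. Moreover $x(r,c)\to c$ by (4), so $d(r)/r\le g[x(r,c)]^p\to0$. Iteration therefore yields

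$$d(r)\le\sum_{j\ge0}2^j\varepsilon(2^{-j}r,c). \tag{12}$$

If $\varepsilon(r,c)=O(r^{q'})$ with $q'>q>1$, then (12) gives $d(r)=O(r^{q'})$, contrary to (11). Integrating (12) over $c\in Z$ against the Gaussian measure excludes $\bar\varepsilon(r)=O(r^{q'})$ in the same way. Q.E.D.

**Remark.** For $\alpha\ge1$ the exponent $q=2$ cannot be increased either, by Corollary 3.

**Examples.** For the square root kernel, the worst mean order over problems with compact $K$ is:

| Constraints | Mean order |
|---|---|
| Lipschitz | $4/3$ |
| class $C^\beta$, $1<\beta<2$ | $4/(4-\beta)$ |
| concave, or more generally d.c. | $2$, with the factor $\ln(1/r)$ |
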